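# On the number of steps needed to solve mixed-variables programming problems by partitioning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the number of linear subproblems that must be solved to find an exact optimum of

$$\max\{c^Tx+f(y)\mid Ax+F(y)\le b,\ x\ge 0,\ y\in S\}. \tag{1.1}$$

Here $A$ is a real $(m,p)$ matrix, $S$ is a non-empty compact subset of $\mathbb R^q$, and $f$ and $F$ are continuous on $S$. The main example is mixed-integer programming, where $y$ has $n$ integer and $d$ continuous components. We put $H=\binom{m+p}{m}$, so that $\ln H\le m+p$.

The partitioning theorem of Benders [6] replaces (1.1) by a master problem on $S$ with finitely many constraints, now called cuts. Each step of his procedure fixes $y$ and obtains a cut from the remaining linear program. His proof bounds the number of steps by the number of extreme halflines of a cone, which can be exponential in $m$ and $p$.

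Polynomial bounds are known for other choices of the trial points, but those we know of depend on the numerical data. The bounds of Grötschel, Lovász and Schrijver [12] and of Frank and Tardos [9] involve the encoding length of the constraints. That of Dadush, Végh and Zambelli [8] involves a condition number, and they show that the dimension $q$ alone gives no bound. For mixed-integer convex problems, the method of Basu and Oertel [5] depends on the range of the variables and on the accuracy. Basu, Jiang, Kerger and Molinaro [4] show that, for general convex functions, $n$ integer variables multiply the continuous lower bounds by $2^{n-1}$. Parametric search [20] and the strongly polynomial algorithms announced in 2026 (see [22] and its references) do not depend on the size of the data. They need access to the subproblem's algorithm or to its matrix, however, whereas our master problem sees only the cuts.

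We prove three results, for arbitrary real data.

First, suppose that the value of every master problem is determined by at most $h$ of its cuts. Then $O(h\,m(p+q)\log H)$ steps suffice. For convex mixed-integer problems one may take $h=2^n(d+1)$.

Second, let $S=\{0,1\}^n\times[0,1]^d$ with $d\ge1$ fixed and $2n+1\le\min(m,p)$. Let $f$ and $F$ be linear, and let the subproblem have a finite optimum for every $y\in S$. Then

$$O(2^n+mp\log H) \tag{1.2}$$

steps suffice. Thus the cost of the binary variables is added to that of the continuous ones and does not multiply it.

Third, on this class, and for $m$ and $p$ above an absolute constant, the order (1.2) is best possible, even for randomized procedures. In particular, with $m=p$ and one continuous master variable, the worst-case number of steps is $\Theta(m^3)$.

The idea behind the upper bounds is that all cuts are algebraic functions of the same unknown data. A new cut either could have been predicted or gives a new equation for those data. We therefore solve the master problem over cuts predicted by a weighted majority of algebraic varieties. Majority voting, and its combination with small certificates, come from learning theory [19, 14, 3]. The accounting by degrees goes back to Heintz [15]. The lower bound adapts the folding construction of Ben-Tal and Nemirovski [7] and of Kaibel and Pashkovich [17]. It also lets distant parts of a polygon share constraints, an idea of Kwan, Sauermann and Zhao [18], who build on work of Shitov.

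As in [4, 5], only the steps are counted. We claim no polynomial bound on the computation between two steps.

## 2 Preliminaries

We consider two settings and write $F=B\varphi$ in both, with $\varphi:S\to\mathbb R^r$.

In the *linear setting*, $\varphi(y)=y$ and $r=q$. The unknown data are $\theta=(A,B,b,c)$, with $\nu=mp+m+p+mq$ entries.

In the *general setting*, $\varphi=F$, $B=I$ and $r=m$. The unknown data are $\theta=(A,b,c)$, with $\nu=mp+m+p$ entries.

A procedure knows $m,p,S,f$ and $\varphi$. Put

$$V(y)=f(y)+\sup\{c^Tx\mid Ax\le b-F(y),\ x\ge0\},\qquad V^*=\sup_{y\in S}V(y),$$

and, as in [6],

$$C=\{(u_0,u)\mid A^Tu-cu_0\ge0,\ u\ge0,\ u_0\ge0\},\qquad P=\{u\mid(1,u)\in C\}. \tag{2.1}$$

A *cut* is a non-zero vector $\gamma=(\gamma_0,\gamma_1,\gamma_2)\in\mathbb R\times\mathbb R\times\mathbb R^r$ with $\gamma_0\ge0$. In the general setting we also require $\gamma_2\ge0$. Positive multiples are identified. For a cut $\gamma$ and a finite set $K$ of cuts let

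$$\psi_\gamma(y)=\sup\{x_0\mid\gamma_0(x_0-f(y))+\gamma_2^T\varphi(y)\le\gamma_1\},\qquad \psi_K=\min_{\gamma\in K}\psi_\gamma ,$$

with $\psi_\emptyset=+\infty$. If $\gamma_0=0$, then $\psi_\gamma$ takes only the values $\pm\infty$. The *master problem* for $K$ is

$$\operatorname{val}(K)=\max_{y\in S}\psi_K(y). \tag{2.2}$$

The maximum is attained in $[-\infty,+\infty]$, because $\psi_K$ is upper semicontinuous.

A cut is *valid* if it equals $(u_0,u^Tb,B^Tu)$ for some $(u_0,u)\in C$. By weak duality,

$$V\le\psi_\gamma\quad\text{on }S\text{ for every valid }\gamma. \tag{2.3}$$

The partitioning theorem [6, Theorem 3.1] gives $V^*=\operatorname{val}(K)$ when $K$ consists of the cuts of all extreme halflines of $C$.

In a *step*, the procedure submits a point $y\in S$ to a solver, which answers as follows.

(a) If $V(y)$ is finite, it returns the cut of $(1,u)$, where $u$ is a vertex of $P$ minimizing $u^T(b-F(y))$.

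(b) If $V(y)=-\infty$, it returns the cut of an extreme halfline $(0,u)$ of $C$ with $u^T(b-F(y))<0$.

(c) If $V(y)=+\infty$, it says so.

In cases (a) and (b), the answer $\gamma$ comes from an extreme halfline of $C$ and satisfies $\psi_\gamma(y)=V(y)$. A procedure *solves* (1.1) if, whatever choices the solver makes, it outputs an optimal $y$ or correctly reports infeasibility or unboundedness.

We call an integer $h\ge1$ a *Helly bound* if every finite set $K$ of cuts has a subset $K'$ with $|K'|\le h$ and $\operatorname{val}(K')=\operatorname{val}(K)$. This notion does not involve the unknown data.

Three known theorems will be used.

**(H)** [16, 1] If finitely many convex sets in $\mathbb R^{n+d}$ have no common point in $\mathbb Z^n\times\mathbb R^d$, then some $2^n(d+1)$ or fewer of them have none.

**(W)** [21], in the form given in [11]. If $s\ge\nu$, then $s$ real polynomials of degree at most $D$ take at most $(8eDs/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$ on $\mathbb R^\nu$.

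**(B)** [13, Sect. I.7; 15] Let $Z\subset\mathbb C^\nu$ be an irreducible variety, and let $g$ be a polynomial of degree at most $D$ that is not identically zero on $Z$. Then all irreducible components of $Z\cap\{g=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $D\deg Z$.

**Lemma 2.1.** Let $S=\bar S\cap(\mathbb Z^n\times\mathbb R^d)$ with $\bar S$ convex. Let $f$ be concave and the components of $F$ convex on $\bar S$. Then $2^n(d+1)$ is a Helly bound.

*Proof.* If $\operatorname{val}(K)=+\infty$, take $K'=\emptyset$. Otherwise the sets $\{y\in\bar S\mid\psi_\gamma(y)>\operatorname{val}(K)\}$, $\gamma\in K$, are convex and have no common mixed-integer point. Apply (H). ∎

## 3 A theorem on the number of steps

**Theorem 3.1.**

(1) In either setting, given a Helly bound $h$, problem (1.1) can be solved deterministically in at most $60\,h\nu\ln H+1$ steps.

(2) In the linear setting, let $S$ be given as a union of $J$ compact convex sets of dimension at most $d$, on each of which $f$ is concave. Let $V$ be finite on $S$. Then (1.1) can be solved deterministically in at most

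$$(d+2)(J+60\,\nu\ln H)$$

steps, and the set $Q$ of cuts received satisfies $\operatorname{val}(Q)=V^*$.

(3) There are absolute constants $m_0$ and $\kappa>0$ with the following property. In the linear setting, let $S=\{0,1\}^n\times[0,1]^d$, where $n\ge0$, $d\ge1$ and $\min(m,p)\ge\max(m_0,2n+1)$. Suppose that a procedure, possibly randomized, makes at most $T$ steps and solves with probability at least $1/2$ every problem with $f$ linear and $V$ finite on $S$. Then

$$T\ge\kappa\,(2^n+mp\ln H).$$

For the problems in item (3) we have $J=2^n$ and $\nu\le(4+d)mp$. Items (2) and (3) therefore agree up to a constant factor when $d$ is fixed.

The three items are proved in Sects. 4, 5 and 6. The rest of this section prepares the first two.

A *label* $\lambda$ consists of a sign and of $m$ of the $m+p+1$ inequalities defining $C$. Their coefficients form an $(m,m+1)$ matrix. Its maximal minors, taken with alternating signs and multiplied by the sign of the label, form a vector $(u_0^\lambda(\theta),u^\lambda(\theta))$. This vector spans the kernel whenever the rank is $m$. Hence every extreme halfline of $C$ is generated by such a vector. Put

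$$g_\lambda(\theta)=(u_0^\lambda,\ b^Tu^\lambda,\ B^Tu^\lambda).$$

The $m+p+1$ left-hand sides in (2.1), evaluated at $(u_0^\lambda,u^\lambda)$, will be called the *slacks* of $\lambda$. The slacks and the components of $g_\lambda$ are polynomials in $\theta$ of degree at most $D=m+1\le H$. The number of labels is $N=2\binom{m+p+1}{m}\le2H^2$.

The *pattern* of a real $\theta$ is the sign vector of all these polynomials. There are $N(m+p+r+3)\le2N\nu$ of them, so by (W) at most $(16eDN)^\nu$ patterns occur. We say that $\lambda$ *fits* a cut $\gamma$ under a pattern $\sigma$ if, according to $\sigma$, all slacks of $\lambda$ are non-negative and $g_\lambda$ has the same sign vector as $\gamma$.

A *hypothesis* is a pair $(Z,\sigma)$ consisting of an irreducible variety $Z\subset\mathbb C^\nu$ and a pattern $\sigma$. It is *true* if the actual data $\theta^*$ lie in $Z$ and have pattern $\sigma$. Its *weight* is

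$$\deg Z\cdot(2DN)^{\dim Z}\ge1 .$$

It *predicts* $\gamma$ if there is a label $\lambda$ that fits $\gamma$ under $\sigma$, such that $g_\lambda$ is not identically zero on $Z$ and $g_\lambda(Z)\subset\mathbb C\gamma$.

The *initial list* contains $(\mathbb C^\nu,\sigma)$ for every pattern $\sigma$. One of its members is true, and its total weight is

$$W_0\le(32eD^2N^2)^\nu\le(128eH^6)^\nu\le H^{15\nu}. \tag{3.1}$$

**Lemma 3.1.** A hypothesis predicts at most $N$ cuts. If it is true, these cuts are valid.

*Proof.* For a given label, $Z$ determines the line $\mathbb C\gamma$ and $\sigma$ determines the orientation of $\gamma$. This proves the first statement.

If the hypothesis is true, then $(u_0^\lambda(\theta^*),u^\lambda(\theta^*))\in C$. Moreover $g_\lambda(\theta^*)$ is a real vector in $\mathbb C\gamma$ with the signs of $\gamma$, so it is a positive multiple of $\gamma$. ∎

**Lemma 3.2.** Suppose that the solver returns a cut $\gamma$ which $(Z,\sigma)$ does not predict. From $Z,\sigma,\gamma$ one can form a finite list of hypotheses whose total weight is at most half that of $(Z,\sigma)$, and which contains a true hypothesis if $(Z,\sigma)$ is true.

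*Proof.* Consider each label $\lambda$ that fits $\gamma$ under $\sigma$ and for which $g_\lambda$ is not identically zero on $Z$. Since $\gamma$ is not predicted, some $2\times2$ minor $G_\lambda$ of the matrix with columns $g_\lambda(\theta)$ and $\gamma$ is not identically zero on $Z$. List $(Z',\sigma)$ for every irreducible component $Z'$ of $Z\cap\{G_\lambda=0\}$. By (B), the total weight listed is at most

$$ND\deg Z\,(2DN)^{\dim Z-1},$$

which is half the old weight.

Now let $(Z,\sigma)$ be true. The answer comes from an extreme halfline of $C$. So for some label $\lambda$ with non-negative slacks at $\theta^*$, the vector $g_\lambda(\theta^*)$ is a positive multiple of $\gamma$. This label is among those considered, and $G_\lambda(\theta^*)=0$. Thus one of the listed components contains $\theta^*$. ∎

Replacing a hypothesis by this list, which may be empty, will be called *refining* it by $\gamma$.

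## 4 A procedure using predicted cuts

We keep a list of hypotheses, with repetitions allowed, and denote its total weight by $W$. We also keep the best point submitted so far and its value $z$.

**Procedure 4.1.**

*Initial step.* Take the initial list and put $z=-\infty$.

*Iteration, first part.* If the list is empty, stop. Output the best point, or report infeasibility if $z=-\infty$.

Otherwise let $K$ be the set of cuts each of which is predicted by hypotheses of total weight greater than $(1-\frac1{2h})W$. This set is finite by Lemma 3.1. Solve the master problem (2.2) for $K$.

If $\operatorname{val}(K)>z$, submit a maximizer $\bar y$. If $V(\bar y)=+\infty$, stop and report unboundedness. If not, let $\gamma$ be the answer and replace $z$ by $\max(z,V(\bar y))$.

*Iteration, second part.* If now $\operatorname{val}(K)\le z$, choose $K'\subset K$ with $|K'|\le h$ and $\operatorname{val}(K')=\operatorname{val}(K)$. Delete every hypothesis that predicts all cuts of $K'$.

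If still $\operatorname{val}(K)>z$, refine by $\gamma$ every hypothesis that does not predict $\gamma$.

In both cases return to the first part.

*Proof of Theorem 3.1, item (1).* We claim that at all times either the list contains a true hypothesis or $z=V^*$. This holds initially, and refining preserves it by Lemma 3.2. If a true hypothesis is deleted, then the cuts of $K'$ are valid by Lemma 3.1, and (2.3) gives

$$V^*\le\operatorname{val}(K')\le z\le V^* .$$

This proves the claim, so the output is correct.

Next we estimate the decrease of $W$. For each cut of $K'$, the hypotheses that do not predict it weigh less than $W/(2h)$. A deletion therefore removes at least half of $W$.

If a refinement takes place, then $\gamma\notin K$, since $\gamma\in K$ would imply

$$z\ge V(\bar y)=\psi_\gamma(\bar y)\ge\psi_K(\bar y)=\operatorname{val}(K).$$

The hypotheses refined thus weigh at least $W/(2h)$, and they lose at least half of their weight.

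Hence each iteration multiplies $W$ by at most $1-\frac1{4h}$. It contains at most one step, and a non-empty list has $W\ge1$. By (3.1), the number of steps is at most $1+4h\ln W_0\le1+60h\nu\ln H$. ∎

## 5 A second version of Procedure 4.1

Procedure 4.1 may deduce optimality from cuts that it has never received. Under the assumptions of item (2) we can ask for these cuts, and so dispose of the convex pieces of $S$ one at a time. All pieces share one list of hypotheses, which is why the bound is additive.

Let $S=S_1\cup\dots\cup S_J$, with the pieces non-empty, and put $\operatorname{val}_i(K)=\max_{S_i}\psi_K$.

**Lemma 5.1.** Let $K$ be a finite non-empty set of cuts with $\gamma_0>0$. For each $i$ there are a set $K'\subset K$ with $|K'|\le d+1$ and $\operatorname{val}_i(K')=\operatorname{val}_i(K)$, and points $y_\gamma\in S_i$ for $\gamma\in K'$, with the following property. If $\gamma'\in K$ and $\psi_{\gamma'}(y_\gamma)\le\psi_\gamma(y_\gamma)$, then $\psi_{\gamma'}=\psi_\gamma$ on $S_i$.

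*Proof.* Let $K_1\subset K$ be minimal with $\psi_{K_1}=\psi_K$ on $S_i$. Lemma 2.1, applied in the affine hull of $S_i$, gives $K'\subset K_1$ of the required size and value.

Let $\gamma\in K'$. By minimality, $\psi_\gamma$ is strictly below the functions of the other members of $K_1$ on a non-empty relatively open subset of $S_i$. On this subset $\psi_\gamma=\psi_K$. The differences $\psi_{\gamma'}-\psi_\gamma$, $\gamma'\in K$, are affine. So we can choose $y_\gamma$ in the subset, outside the zero sets of those differences that do not vanish identically on $S_i$. ∎

**Procedure 5.1.**

*Initial step.* Take the initial list, and put $z=-\infty$ and $Q=\emptyset$. After every step, add the answer to $Q$ and update $z$ and the best point.

*Iteration, first part.* If $\operatorname{val}(Q)\le z$, stop and output the best point. Otherwise choose $i$ with $\operatorname{val}_i(Q)>z$. Let $K$ be the set of cuts with $\gamma_0>0$ each of which is predicted by weight greater than $W/2$.

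If $K$ is empty, submit any point of $S_i$. If not, submit the points $y_\gamma$ of Lemma 5.1 and a maximizer $\bar y$ of $\psi_K$ on $S_i$.

*Iteration, second part.* Use the first of the following cases that applies, and then return to the first part.

(a) Some answer is not in $K$. Choose one such answer, and refine by it all hypotheses that do not predict it.

(b) $V(y_\gamma)>\psi_\gamma(y_\gamma)$ for some $\gamma\in K'$. Delete all hypotheses that predict this $\gamma$.

(c) Otherwise leave the list unchanged.

*Proof of Theorem 3.1, item (2).* In case (b) the cut $\gamma$ is not valid, by (2.3), so no true hypothesis is deleted. Together with Lemma 3.2 this shows that the list always contains a true hypothesis. Hence $W\ge1$ throughout.

Case (a) multiplies $W$ by at most $3/4$, and case (b) by at most $1/2$. These two cases therefore occur at most $4\ln W_0\le60\nu\ln H$ times in all.

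In case (c) all answers lie in $K$. The answer $\gamma'$ at $y_\gamma$ satisfies $\psi_{\gamma'}(y_\gamma)=V(y_\gamma)\le\psi_\gamma(y_\gamma)$, so $\psi_{\gamma'}=\psi_\gamma$ on $S_i$ by Lemma 5.1. The answer at $\bar y$ shows that $V(\bar y)\ge\psi_K(\bar y)$. Therefore

$$\operatorname{val}_i(Q)\le\operatorname{val}_i(K')=\operatorname{val}_i(K)\le V(\bar y)\le z,$$

and $i$ is never chosen again. So case (c) occurs at most $J$ times.

An iteration contains at most $d+2$ steps, which gives the bound. At termination, $V^*\le\operatorname{val}(Q)\le z\le V^*$. ∎

## 6 Problems which require many steps

We construct convex functions of one variable whose minimization requires $k$ successive searches, each among $M$ possibilities. The main task is to represent such a function by a linear program with $k$ of order $mp$ and $\log M$ of order $\log H$.

Fix positive integers $s,s',\ell$ and an integer $\beta\ge2$. Put $k=ss'$, $M=\beta^\ell$ and $w=2^{-M-3}$. For $a\in\{1,\dots,M\}^k$ define

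$$R_0=0,\qquad R_j=R_{j-1}+(2^{a_j+1}-2)w^j,\qquad \xi_j(y)=2+\frac{y-R_{j-1}}{w^j}\qquad(1\le j\le k).$$

Then $\xi_j(R_j)=2^{a_j+1}$ and $2w^j\le R_j-R_{j-1}\le w^{j-1}/4$. In particular $R_k-R_i\le w^i/2$ for all $i$, and $0<R_k\le1/2$. If $a$ and $a'$ first differ in position $i$, with $a_i<a_i'$, then

$$R_i(a')\ge R_i(a)+4w^i\ge R_k(a)+3w^i. \tag{6.1}$$

For $0<\varepsilon<1$ and $t,t'>0$ put

$$L_j(t,t';y)=\varepsilon^{2j}\,\frac{t+t'-\xi_j(y)}{tt'},\qquad L_{j,\alpha}(y)=L_j(2^\alpha,2^\alpha;y).$$

We call $j$ the *level* of these lines. The line $L_{j,\alpha}$ depends on $a$ only through $a_1,\dots,a_{j-1}$. Let

$$v(y)=\max\bigl(0,\ \max\{L_{j,\alpha}(y)\mid 1\le j\le k,\ \alpha\in\mathbb Z,\ a_j-M\le\alpha\le a_j\}\bigr). \tag{6.2}$$

The lines of level $j$ in (6.2) are decreasing, and the largest of their zeros is $R_j$. Hence $v$ is convex and non-increasing, and it vanishes exactly for $y\ge R_k$.

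Below, $\Gamma$ denotes a sufficiently large constant depending only on $k$ and $M$. The number $\varepsilon$ is taken sufficiently small in terms of $k$ and $M$, and is the same for all $a$. Sign restrictions on variables are not counted as constraints.

**Lemma 6.1.** There is a linear system in $\omega\in\mathbb R^3$ and auxiliary variables that implies

$$\omega_12^\alpha+\omega_22^{-\alpha}\ge\omega_3\qquad(\alpha=0,1,\dots,M), \tag{6.3}$$

and that is solvable for every $\omega$ satisfying (6.3) and $\omega_1\ge0$. It can be written with $O(\ell\beta)$ constraints and $O(\ell)$ variables, and also with $O(\ell)$ constraints and $O(\ell\beta)$ variables.

*Proof.* Let $U$ be the two-dimensional space of functions spanned by $2^\alpha$ and $2^{-\alpha}$. It is invariant under translations and reflections of $\alpha$. A non-zero member has at most one zero, so a member that is non-negative at both ends of an interval is non-negative on it.

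Put $\chi_0(\alpha)=\omega_12^\alpha+\omega_22^{-\alpha}$ and $M_i=M/\beta^i$. The auxiliary variables are $\chi_1,\dots,\chi_\ell\in U$. For $1\le i\le\ell$ and $0\le j\le\beta$ we impose

$$\chi_i(0)\le\chi_{i-1}(jM_i)\quad(j\text{ even}),\qquad \chi_i(M_i)\le\chi_{i-1}(jM_i)\quad(j\text{ odd}). \tag{6.4}$$

We also impose $\chi_\ell(0)\ge\omega_3$ and $\chi_\ell(1)\ge\omega_3$.

By (6.4), on each interval $[jM_i,(j+1)M_i]$ with $0\le j<\beta$, the function $\chi_{i-1}$ dominates a translate or a mirror image of the restriction of $\chi_i$ to $[0,M_i]$. So the minimum of $\chi_{i-1}$ over $\{0,\dots,M_{i-1}\}$ is at least that of $\chi_i$ over $\{0,\dots,M_i\}$. This gives (6.3).

Conversely, if $\omega_1\ge0$, then $\chi_0$ is convex or monotone. Suppose that $\chi_{i-1}$ is convex or monotone. Then the two smallest of the values $\chi_{i-1}(jM_i)$, $0\le j\le\beta$, are attained at two adjacent indices $j$. Let $\chi_i$ be the translate or mirror image of $\chi_{i-1}$ in which $0$ corresponds to the even one of these indices and $M_i$ to the odd one. It satisfies (6.4) and is again convex or monotone. In the end $\chi_\ell(0)$ and $\chi_\ell(1)$ are values of $\chi_0$ at integers in $[0,M]$, so they are at least $\omega_3$.

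This system has the first size stated. For fixed $i$ and fixed parity of $j$, the inequalities (6.4) define a polyhedral cone in $\mathbb R^3$, which has $O(\beta)$ generators. They can therefore be replaced by three equations in $O(\beta)$ new non-negative variables. This gives the second size. ∎

**Lemma 6.2.** There is an absolute constant $\kappa_0$ such that, for every $a$, there are data $A,B,b,c$ with

$$\max\{c^Tx\mid Ax\le b-By,\ x\ge0\}=-v(y)\qquad(0\le y\le2).$$

The matrix $A$ can be taken with at most $\kappa_0(s+\ell\beta)$ rows and $\kappa_0(s'+\ell)$ columns. It can also be taken with at most $\kappa_0(s+\ell)$ rows and $\kappa_0(s'+\ell\beta)$ columns.

*Proof.* (i) *One cone serves for all levels.* With $t=2^{a_j-M}$ and $t'=2^{a_j}$, define the affine map

$$X_j(y,\eta)=\varepsilon^{-j}\bigl(\eta-L_j(t,t;y),\ \eta-L_j(t,t';y),\ \eta-L_j(t',t';y)\bigr).$$

For $\zeta\in\mathbb R^3$ and real $\alpha$ put

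$$\pi_\zeta(\alpha)=(1-\rho)^2\zeta_1+2\rho(1-\rho)\zeta_2+\rho^2\zeta_3,\qquad\rho=\frac{1-2^{-\alpha}}{1-2^{-M}} .$$

The function $L_j$ is symmetric in its first two arguments and affine in the reciprocal of each. Since $(1-\rho)/t+\rho/t'=2^{-\alpha}/t$, it follows that

$$\pi_{X_j(y,\eta)}(\alpha)=\varepsilon^{-j}\bigl(\eta-L_{j,a_j-M+\alpha}(y)\bigr). \tag{6.5}$$

Let $Y=\{\zeta\mid\pi_\zeta(\alpha)\ge0\text{ for }\alpha=0,\dots,M\}$. By (6.5), $X_j(y,\eta)\in Y$ if and only if $\eta$ is at least the value at $y$ of every line of level $j$ in (6.2). Also, $\zeta\in Y$ and $\zeta'\ge\zeta$ imply $\zeta'\in Y$, because $0\le\rho\le1$ for these $\alpha$.

We can write $2^\alpha\pi_\zeta(\alpha)=\omega_12^\alpha+\omega_22^{-\alpha}-\omega_3$ with $\omega=\omega(\zeta)$ linear in $\zeta$. Thus $\zeta\in Y$ is condition (6.3). Letting $\alpha\to\infty$ in (6.5) shows that $\omega_1(X_j(y,\eta))=\varepsilon^{-j}\eta$.

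(ii) *Estimates.* Put $\bar R_j=R_j$ for $j<k$ and $\bar R_k=2$. For $1\le i\le i'\le k$, the rectangle

$$E(i,i')=[R_{i-1},\bar R_{i'}]\times[v(\bar R_{i'}),v(R_{i-1})]$$

contains the graph of $v$ over its base. We claim that on this rectangle every component of $X_j$ satisfies

$$X_j\le\Gamma\varepsilon^{\,i-|i-j|}\quad\text{for all }j, \tag{6.6}$$

$$X_j\ge\varepsilon^{j}/\Gamma\quad\text{for }j\le i-2, \tag{6.7}$$

$$X_j\ge\varepsilon^{2i'+2-j}/\Gamma\quad\text{for }j\ge i'+2. \tag{6.8}$$

Each line of level $j$ occurring in $v$ or in $X_j$ is $\varepsilon^{2j}$ times a decreasing affine function that does not depend on $\varepsilon$ and whose zero is at most $R_j$. So on the rectangle, $\eta$ lies between $0$ and a constant times $\varepsilon^{2i}$. This gives (6.6), since $\min(2i-j,j)=i-|i-j|$.

If $j\le i-2$, then $y\ge R_j+2w^k$, which gives (6.7).

If $j\ge i'+2$, then $\eta\ge L_{i'+1,a_{i'+1}}(R_{i'})$, which is a positive constant times $\varepsilon^{2i'+2}$. The lines of level $j$ are at most a constant times $\varepsilon^{2i'+4}$. This gives (6.8).

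(iii) *Distant levels share a constraint.* Let $I=\{1,s+1,\dots,k-s+1\}$, so that $|I|=s'$. For $i\in I$ put $E_i=E(i,i+s-1)$.

For each residue $e$ modulo $10s$, there is at most one level $j_0\equiv e$ with $i-1\le j_0\le i+2s+1$. If there is one, put $T_{i,e}=X_{j_0}$. If there is none, let $T_{i,e}$ be the constant map with all three components equal to $\varepsilon^{i-3/2}$. We claim that

$$T_{i,e}\le X_j\quad\text{on }E_i\text{ for every level }j\equiv e\pmod{10s}. \tag{6.9}$$

If $T_{i,e}$ is constant, then $j\le i-2$ or $j\ge i+2s+2$. By (6.7) and (6.8), $X_j\ge\varepsilon^{i-2}/\Gamma\ge\varepsilon^{i-3/2}$.

If $T_{i,e}=X_{j_0}$ and $j\ne j_0$, then $j\le i-2s-2$ or $j\ge i+4s+2$. Now (6.6)–(6.8) give

$$X_j\ge\varepsilon^{i-2s-2}/\Gamma\ge\Gamma\varepsilon^{i-2s-1}\ge X_{j_0}.$$

This proves (6.9).

(iv) *The linear program.* Take a variable $\mu_{i,o}\ge0$ for each $i\in I$ and each corner $o=(y_o,\eta_o)$ of $E_i$. Take also five vectors $\zeta^0,\dots,\zeta^4\in\mathbb R^3$. We minimize $\eta=\sum\mu_{i,o}\eta_o$ subject to

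$$\sum\mu_{i,o}=1,\qquad\sum\mu_{i,o}\,y_o=y,$$

$$\zeta^{\,e\bmod5}\le\sum\mu_{i,o}\,T_{i,e}(o)\qquad(e=0,\dots,10s-1), \tag{6.10}$$

and to the system of Lemma 6.1 for each of $\omega(\zeta^0),\dots,\omega(\zeta^4)$. Split the equations and the free variables, and change the sign of the objective. The program then has the required form and sizes. It remains to show that the minimum of $\eta$ is $v(y)$.

Consider a feasible solution. Clearly $\eta\ge0$. By (6.9) and (6.10), every level $j$ satisfies

$$\zeta^{\,j\bmod5}\le\sum\mu_{i,o}X_j(o)=X_j(y,\eta).$$

The left side lies in $Y$, hence so does the right side. Therefore $\eta\ge v(y)$.

Conversely, let $0\le y\le2$. Choose $i_0$ with $R_{i_0-1}\le y\le\bar R_{i_0}$, and choose $i\in I$ with $i\le i_0\le i+s-1$. The point $o^*=(y,v(y))$ lies in $E(i_0,i_0)\subset E_i$. Let $\mu$ express it as a convex combination of the corners of $E_i$, with all other weights zero. The objective then equals $v(y)$, and the right side of (6.10) equals $T_{i,e}(o^*)$.

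We choose the vector $\zeta$ of each residue class modulo 5, using (6.6)–(6.8) on $E(i_0,i_0)$.

If the class contains no level within distance 1 of $i_0$, take $\zeta=0$. All its levels have $X_j(o^*)\ge0$, so its constraints (6.10) hold.

If the class contains a level $j_0$ with $|j_0-i_0|\le1$, take $\zeta=X_{j_0}(o^*)$. Then $\zeta\le\Gamma\varepsilon^{i_0-1}\le\varepsilon^{i-3/2}$. Every other level $j$ of the class has $|j-i_0|\ge4$, so $X_j(o^*)\ge\varepsilon^{i_0-2}/\Gamma\ge\zeta$. Again its constraints (6.10) hold.

In both cases $\zeta\in Y$ and $\omega_1(\zeta)\ge0$, by (i). So the system of Lemma 6.1 is solvable, and the value $v(y)$ is attained. ∎

Rows and columns of zeros may be added to these data without changing the value. We now take $S=[0,1]$ and $f(y)=-\delta y$, where $\delta>0$ is smaller than the absolute slope of every line in (6.2), for every $a$. Then $V(y)=-v(y)-\delta y$ has the unique maximizer $R_k$. By (6.1), these maximizers are distinct for the $M^k$ vectors $a$.

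On $[0,2]$, the function $-v$ is the minimum of the affine functions $u^T(b-By)$ over the vertices $u$ of $P$. For a submitted $y\in[0,1]$, one of these functions agrees with $-v$ on an interval $[y,y']$ with $y'>y$. Let the solver return its cut. The answer then amounts to the zero function or to a line $L_{j,\alpha}$ of (6.2) with $L_{j,\alpha}(y)=v(y)$.

**Lemma 6.3.** With this solver, a deterministic procedure making at most $T$ steps has at most $13^T2^k$ different outputs on the $M^k$ problems.

*Proof.* Put $\Delta_j=[R_{j-1}-w^j,R_j]$. If the answer at $y$ is $L_{j,\alpha}$, we claim that

$$y\in\Delta_j,\qquad\xi_j(y)/2\le2^\alpha\le2\,\xi_j(y). \tag{6.11}$$

From $L_{j,\alpha}(y)\ge0$ we get $\xi_j(y)\le2^{\alpha+1}$ and $y\le R_j$. If $y<R_{j-1}-w^j$, then $j\ge2$ and

$$L_{j-1,a_{j-1}}(y)\ge\varepsilon^{2j-2}/\Gamma>L_{j,\alpha}(y),$$

which is impossible. Thus $y\in\Delta_j$ and $\xi_j(y)\ge1$.

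Suppose that $2^\alpha>2\xi_j(y)$. Then $\alpha-1\ge0\ge a_j-M$, so $L_{j,\alpha-1}$ occurs in (6.2). This line exceeds $L_{j,\alpha}$ at $y$, because $(2t-\xi)/t^2$ is strictly decreasing in $t$ for $t\ge\xi>0$. This is again impossible, and (6.11) follows.

By (6.1), the intervals $\Delta_j(a)$ and $\Delta_j(a')$ are disjoint unless $a$ and $a'$ agree in their first $j-1$ positions. Hence $y$ and the level $j$ of the answer determine $a_1,\dots,a_{j-1}$, and with them $\xi_j$. By (6.11) they determine the answer up to three possibilities. Also, for fixed $a$, the intervals $\Delta_j$ and $\Delta_{j'}$ are disjoint when $|j-j'|\ge2$.

Call the level of an answer a *record* if it exceeds the levels of all earlier answers. There are at most $2^k$ possibilities for the set of records of a run. Fix this set, and follow the run step by step.

Suppose that the last record so far is $j^*$. Then $\Delta_1,\dots,\Delta_{j^*-1}$ are determined, and at most two of them contain the next submitted point. The level of a non-zero answer is therefore one of these two, or $j^*$, or the next record. Before the first record only the last possibility occurs. Counting the zero function, each step has at most $4\cdot3+1=13$ continuations. ∎

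*Proof of Theorem 3.1, item (3).* Let $m_0=16\kappa_0$. Write $m_-=\min(m,p)$ and $m_+=\max(m,p)$, and choose

$$s=\Bigl\lfloor\frac m{2\kappa_0}\Bigr\rfloor,\qquad s'=\Bigl\lfloor\frac p{2\kappa_0}\Bigr\rfloor,\qquad\ell=\Bigl\lfloor\frac{m_-}{4\kappa_0}\Bigr\rfloor,\qquad\beta=\Bigl\lfloor\frac{m_+}{m_-}\Bigr\rfloor+1. \tag{6.12}$$

Since $\ell\beta\le m_+/(2\kappa_0)$, one of the two forms in Lemma 6.2 fits into an $(m,p)$ matrix. Moreover $M\ge16$, and

$$\ln H\le m_-\ln\bigl(e(\beta+1)\bigr)\le4m_-\ln\beta .$$

Thus $k=\Omega(mp)$ and $\ln M=\Omega(\ln H)$, with absolute constants.

Let the variable of the construction be one continuous coordinate of $y$, and give the other coordinates zero coefficients. By averaging, some fixed outcome of the procedure's random choices succeeds on at least half of the $M^k$ problems. Lemma 6.3 gives $13^T2^k\ge M^k/2$. Hence $13^T\ge(M/4)^k\ge M^{k/2}$, and

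$$T=\Omega(mp\ln H). \tag{6.13}$$

It remains to obtain the term $2^n$ for $n\ge1$. We use the familiar device of hiding one vertex of the cube. Let $y$ now denote the binary coordinates and $\mathbf 1$ the vector of ones. For $y^*\in\{0,1\}^n$ take $f=0$ and

$$-V(y)=\max\{u^T(y-\tfrac12\mathbf 1)\mid-\mathbf 1\le u\le\mathbf 1,\ (2y^*-\mathbf 1)^Tu\le n-2\}.$$

By linear programming duality, this $V$ arises from a subproblem with $2n$ rows and $2n+1$ columns, and its cuts are determined by the optimal $u$.

At a binary $y\ne y^*$ the unique optimal $u$ is $2y-\mathbf 1$. So $V(y)=-n/2$, and the answer does not depend on $y^*$. On the other hand, $V(y^*)=1-n/2$. A deterministic procedure with $T$ steps therefore succeeds for at most $T+1$ points $y^*$. Averaging gives $T+1\ge2^{n-1}$, which together with (6.13) proves item (3). ∎

## 7 Applications

We close with some special cases and limitations of Theorem 3.1.

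(a) Let $S$ consist of the points of a compact convex set whose first $n$ coordinates are integers, the other $d$ being continuous. Let $f$ be concave and $F$ convex, both known. By Lemma 2.1 and item (1), an exact optimum is found in $O(2^n(d+1)\,mp\log H)$ steps. Subproblems may be infeasible, and the bound does not depend on the range of the variables.

(b) In the linear setting, let $S=[0,1]^q$ with $q$ fixed, and let $f$ be linear. By items (1) and (3), for large $m$ and $p$ the worst-case number of steps is $\Theta(mp\log H)$. This holds whether or not infeasible subproblems are allowed.

(c) The rule of [6], which always submits an optimum of the master problem for the cuts received, can be exponentially slower. In Sect. 6 take $k=1$ and $a_1=M$, with $\ell$ and $\beta$ as in (6.12), and start from $y=0$. By (6.11) the first answer is $L_{1,\alpha}$ with $0\le\alpha\le2$. The next point is $y=1$, where the answer is the zero function.

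From then on, the point submitted is the zero of $L_{1,\alpha}$ for the largest $\alpha$ received. There $\xi_1=2^{\alpha+1}$, so by (6.11) the next exponent is at most $\alpha+2$. The optimum is reached only after $\alpha=M$ has been received. This takes at least $M/2$ steps, and $M=H^{\Omega(1)}$.

(d) The linearity of the subproblem is essential. In Geoffrion's extension [10] to convex subproblems, suppose that a step returns the value and a subgradient. Then no bound in terms of the dimensions exists. To see this, consider

$$v_\tau(y)=\min\{2\tau(x_1+x_2)+x_2^2\mid x_1+x_2\ge y-\tau/2,\ x_1\le\tau/2,\ x\ge0\},$$

with $\tau\in\{4^{-1},\dots,4^{-M}\}$ unknown. This function equals $0$ for $y\le\tau/2$, equals $2\tau y-\tau^2$ for $\tau/2\le y\le\tau$, and equals $y^2$ for $y\ge\tau$. The unique minimizer of $v_\tau(y)-4^{-M}y$ on $[0,1]$ is $\tau/2$.

The intervals $[\tau/2,\tau]$ are disjoint. If the solver returns the right derivative, each submitted point therefore has at most three possible answers. A deterministic procedure needs at least $\log_3M$ steps, and $M$ is arbitrary.

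Three questions remain open. We have not determined the best dependence on $h$ in item (1), or on $d$ in item (2). The lower bound applies when the master receives the cut, and we have not proved it when the master also receives the whole multiplier vector $u$. Finally, we do not know whether the bounds of Theorem 3.1 can be attained with polynomial work per step.
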